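# Exact Inversion of Dimensionality-reduced Outlier Detection on a Union of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DrSOD algorithm projects a dataset at random, represents each projected point by the others, and flags the points that a random walk on the resulting graph seldom visits. Existing guarantees require that inliers never use outliers. We ask what the algorithm returns when compression destroys this property. For Gaussian data around $d$-dimensional subspaces, projected to a dimension $n$ proportional to $d$, we find only two asymptotic outcomes away from an explicit boundary. On one side the algorithm flags exactly the outliers. On the other it flags exactly the inliers. At vanishing noise the boundary is $n/d=2-2\rho^2-2\rho\sqrt{2+\rho^2}$, where $\rho$ is the fraction of an outlier's length that the regression leaves unexplained. A tight fit therefore inverts the detector below about twice the subspace dimension, while $1/2\le\rho<1$ gives exact detection at every ratio $n/d$, including $n<d$. We assume neither subspace preservation nor connectivity.**

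Keywords: random projection; outlier detection; self-representation; random walk; phase transition

## I. INTRODUCTION

When data lie around a union of subspaces, an inlier can be written economically in terms of points from its own subspace. You, Robinson and Vidal [2] built an outlier detector on this fact. They run a random walk on the graph of representation coefficients and flag the points that lose probability. Liu, Jiao, Jin, Xiang and Gu [1] placed a random projection in front of this detector, for privacy and speed, and called the result DrSOD. Both goals favor projecting as far as possible.

The guarantees in [1], [2] rest on two conditions. One is a margin that ensures the subspace preserving (SP) property, meaning that each inlier uses only its own subspace. The other is connectivity of the graph, which is assumed. Sufficient conditions for SP after projection appear in [3], [4], and exact outlier detection is proved for other scores in [5], [6]. These results need a working dimension that is a sufficiently large multiple of the subspace dimension. None describes the random walk once SP fails.

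This paper asks what the detector does then. One might expect its accuracy to decay toward chance. We prove that, in a Gaussian model, it stays exactly right up to a sharp boundary and is exactly wrong beyond it. Every outlier then receives more probability than every inlier, so the area under the ROC curve drops from one to zero.

The cause is an asymmetry created by the projection, which stretches some directions of each subspace and shrinks others. An inlier can express its components along the shrunken directions more cheaply through outliers. An outlier has no preference for the stretched directions and, to first order, gains nothing from inliers. Probability then flows only toward the outliers.

Our contributions are the boundary, the exact output on both sides, and the limiting scores in the inverted phase. We also treat the data-dependent tuning rule used in the experiments of [1], [2]. To our knowledge the inversion is new, as is exact detection by this algorithm without SP or a connectivity hypothesis.

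The proof borrows two ideas. The first is leave-one-out analysis of penalized regression [7], [8], combined with Stein's formula as in [9]. The second is the comparison of a Gaussian polytope with a ball, which goes back to Gluskin [10] and has an analogue in [5]. The main new step controls the total weight that each single point receives from all the other, mutually dependent, regressions.

## II. PRELIMINARIES

### A. The algorithm

Let $\Phi\in\mathbb R^{n\times N}$ have independent $\mathcal N(0,1/n)$ entries. Given $x_1,\dots,x_M\in\mathbb R^N$, put $y_j=\Phi x_j$ and $Y=[y_1,\dots,y_M]$. DrSOD [1] solves

$$r_j=\arg\min_{c:\,c_j=0}\ \lambda\|c\|_1+\tfrac{1-\lambda}{2}\|c\|^2+\tfrac\gamma2\|y_j-Yc\|^2. \tag{1}$$

Write $r_{jk}$ for the $k$th entry of $r_j$. The transition matrix $P$ has entries $p_{jk}=|r_{jk}|/\|r_j\|_1$. With $\pi$ uniform, the score vector is $\bar\pi=\frac1T\sum_{s=1}^T\pi P^s$. Point $k$ is flagged as an outlier if $\bar\pi_k<\zeta$. We take $\zeta=1/M$ and fix $\lambda\in(0,1)$ and $T\ge1$.

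### B. Data model

The indices are partitioned into outliers $\mathcal C_0$ and inlier classes $\mathcal C_1,\dots,\mathcal C_m$, with $m$ fixed. Let $\ell_j$ be the class of $j$, and let $U_\ell\in\mathbb R^{N\times d}$ be an orthonormal basis of the $\ell$th subspace. Set

$$x_j=g_j\quad(\ell_j=0),\qquad x_j=\sqrt{1-\sigma^2}\,U_{\ell_j}a_j+\sigma g_j\quad(\ell_j\ge1).$$

Here $g_j\sim\mathcal N(0,I_N/N)$, $a_j\sim\mathcal N(0,I_d/d)$ and $\Phi$ are all independent, so every point has nearly unit length.

**Assumption 1** *As $n\to\infty$:*

- *$n/d\to\kappa\in(0,\infty)$, $N/n\to\infty$, and $\|U_\ell^\top U_a\|\to0$ for $\ell\ne a$;*
- *$M=n^{\beta+o(1)}$ with $\beta>1$, and each proportion $f_a=|\mathcal C_a|/M$ has a positive limit;*
- *$\sigma\to\sigma_0\in[0,1)$ and $\sigma\ge n^{-o(1)}$.*

Independent uniformly random subspaces satisfy the condition on the $U_\ell$ in probability. The last condition allows vanishing noise, such as $\sigma=1/\ln n$.

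Given $\Phi$, the $y_j$ are independent with law $\mathcal N(0,V_{\ell_j}/n)$, where

$$V_0=\tfrac nN\Phi\Phi^\top,\qquad V_\ell=(1-\sigma^2)\tfrac nd\Phi U_\ell U_\ell^\top\Phi^\top+\sigma^2V_0 .$$

Write $|e|_a=(e^\top V_ae)^{1/2}$. Let $\nu$ be the law of $(1-\sigma_0^2)W+\sigma_0^2$, where $W$ has the Marchenko–Pastur law with mean $1$ and variance $\kappa$. Then $\nu$ has mean $1$ and second moment $v=1+\kappa(1-\sigma_0^2)^2>1$.

### C. Probabilistic tools

The matrix $[U_1,\dots,U_m]$ is within $o(1)$ in operator norm of one with orthonormal columns. The standard results on extreme eigenvalues, limiting spectra and asymptotic freeness of independent Wishart matrices therefore give the following.

**Lemma 1** ([11], [12]) *With probability tending to one, $\max_a\|V_a\|\le C$. The following limits hold in probability for every continuous $\varphi$. First, $\|V_0-I\|\to0$, and $\frac1n\operatorname{tr}\varphi(V_\ell)\to\int\varphi\,d\nu$ for $\ell\ge1$. Second, for $\ell\ge0$ and $a,a'\notin\{0,\ell\}$,*

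$$\tfrac1n\operatorname{tr}[\varphi(V_\ell)(V_a-I)]\to0,$$

$$\tfrac1n\operatorname{tr}[\varphi(V_\ell)(V_a-I)(V_{a'}-I)]-\mathbb 1_{a=a'}\tfrac{v-1}n\operatorname{tr}\varphi(V_\ell)\to0 .$$

By passing to almost surely convergent subsequences, we may condition on $\Phi$ and treat the $V_a$ as deterministic matrices with these properties. In particular, $\|V_a^{-1}\|\le n^{o(1)}$.

**Lemma 2** *Let $Z\sim\mathcal N(0,I_n)$ and $p\ge2$. The constants $C_p$ below depend only on $p$.*

*(a) (Meyer's inequality [13, Sec. 1.5].) For Lipschitz $H:\mathbb R^n\to\mathbb R^n$,*

$$\|\langle Z,H(Z)\rangle-\operatorname{div}H(Z)\|_{L^p}\le C_p\big\|\,\|H(Z)\|+\|\nabla H(Z)\|_F\big\|_{L^p}.$$

*In particular, $\|Z^\top BZ-\operatorname{tr}B\|_{L^p}\le C_p\|B\|_F$.*

*(b) ([14].) For $K$-Lipschitz $h:\mathbb R^n\to\mathbb R$, we have $\|h-\mathbb Eh\|_{L^p}\le C_p\|\nabla h\|_{L^p}$ and $\mathbb Ee^{p(h-\mathbb Eh)}\le e^{p^2K^2/2}$.*

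*(c) ([15].) Among $L$ i.i.d. points in $\mathbb R^n$, every half-space of probability at least $\eta$ contains at least $\eta L/2$ points, except on an event of probability at most $4(2L+1)^{n+1}e^{-\eta L/16}$.*

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec b$, or $X=O_\prec(b)$, if $|X|\le n^\varepsilon b$ w.o.p. for every $\varepsilon>0$. This holds whenever $\|X\|_{L^p}\le n^{o(1)}b$ for every $p$. In Section III-A, a random $o(1)$ has norm at most $\varepsilon$ w.o.p. for every $\varepsilon>0$. All estimates are uniform in the indices, so they hold for all indices at once.

## III. EXACT DETECTION AND EXACT INVERSION

We parametrize $\gamma$ by a number $\rho$ through

$$\theta:=\frac\lambda\gamma=\frac{\rho\,t}{\sqrt n},\qquad t=\sqrt{2\ln(M/n)}. \tag{2}$$

Lemma 4 will show that for $\rho<1$ the residual of an outlier has length $\rho+o(1)$. For $z>0$, define

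$$I_1(z)=\int\frac{x\,d\nu(x)}{(x+z)^2},\qquad I_2(z)=\int\frac{x^2\,d\nu(x)}{(x+z)^2}.$$

The ratio $I_2/I_1$ is a weighted mean of $x$. Increasing $z$ multiplies the weights by a strictly increasing function of $x$, so the ratio increases strictly, with limit $v>1$. Let

$$z_*=\inf\{z>0:I_2(z)>I_1(z)\},\qquad\rho_*=z_*\sqrt{I_1(z_*)},$$

with $\rho_*=0$ if $z_*=0$. We have $\rho_*<1$ because $z^2I_1(z)<1$.

**Theorem 1** *Let Assumption 1 hold and fix $\rho\in(0,1)$.*

*(i) If $\rho>\rho_*$, then with probability tending to one DrSOD flags exactly the outliers.*

*(ii) If $\rho<\rho_*$, then with probability tending to one DrSOD flags exactly the inliers. More precisely, let*

$$q=\frac{z_*(1-\rho/\rho_*)}{1+z_*(1-\rho/\rho_*)},\qquad h_T=\frac1T\sum_{s=1}^T(1-q)^s .$$

*Up to an error tending to zero in probability uniformly in $k$, the score $M\bar\pi_k$ equals $h_T$ for inliers and $1+(1-h_T)(1-f_0)/f_0$ for outliers.*

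**Corollary 1** *Suppose $\sigma_0=0$, and let*

$$\kappa_*(\rho)=2-2\rho^2-2\rho\sqrt{2+\rho^2}.$$

*Then case (i) holds for $\kappa>\kappa_*(\rho)$ and case (ii) holds for $\kappa<\kappa_*(\rho)$, with*

$$q=\frac{2-\kappa-2\rho\sqrt{4-\kappa}}{4-\kappa-2\rho\sqrt{4-\kappa}} .$$

As $\rho\to0$, the boundary tends to $n=2d$. Below it, each inlier passes a fraction approaching $(2d-n)/(4d-n)$ of its probability to the outliers at every step. In the other direction, $\kappa_*(1/2)=0$, so any $\rho\in[1/2,1)$ gives exact detection for every $\kappa>0$. This includes $n<d$, where each projected subspace is all of $\mathbb R^n$.

If $\sigma_0>0$, then $I_2(0)=1<\int x^{-1}d\nu=I_1(0)$ by Jensen's inequality, so $\rho_*>0$. With noise of constant size, a tight enough fit inverts the detector at every ratio $n/d$.

### A. Proof of Theorem 1

Dividing (1) by $\gamma$ gives the penalty $\theta\|c\|_1+\frac\mu2\|c\|^2$, where $\mu=(1-\lambda)\theta/\lambda$. For an index set $J$, let $E_J(u)=u-Y_Jc$ be the residual when $u$ is represented by the columns in $J$. With $e=E_J(u)$, the optimality conditions give

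$$\mu c_k=\operatorname{sign}\langle y_k,e\rangle\,(|\langle y_k,e\rangle|-\theta)_+,\qquad\langle u-e,e\rangle=\theta\|c\|_1+\mu\|c\|^2. \tag{3}$$

Hence $E_J$ is the proximal map of the even convex function $e\mapsto\sum_{k\in J}(|\langle y_k,e\rangle|-\theta)_+^2/(2\mu)$. It is odd, monotone and 1-Lipschitz, and its Jacobian $D$ satisfies $0\preceq D\preceq I$ almost everywhere. Put

$$e_j=E_{[M]\setminus\{j\}}(y_j),\qquad e_j^{(k)}=E_{[M]\setminus\{j,k\}}(y_j).$$

We study in turn one coefficient, one row of $P$, and one column of $P$.

**Lemma 3** *For $j\ne k$, let*

$$\xi_{jk}=\langle y_k,e_j^{(k)}\rangle,\qquad\chi_{jk}=\langle V_{\ell_k}V_{\ell_j}^{-1}y_j,e_j^{(k)}\rangle.$$

*Then $r_{jk}=0$ whenever $|\xi_{jk}|\le\theta$. Also $\chi_{jk}>0$ w.o.p., $\chi_{jk}+\chi_{jk}^{-1}\prec1$, and*

$$|r_{jk}|=\frac{(|\xi_{jk}|-\theta)_+}{\chi_{jk}}+O_\prec(n^{-1}), \tag{4}$$

$$|r_{jk}|+\|e_j-e_j^{(k)}\|+|\langle e_j,e_k\rangle|\prec n^{-1/2}. \tag{5}$$

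PROOF OF LEMMA 3 Condition on all columns except $y=y_j$ and $g=y_k$. This fixes the map $E=E_{[M]\setminus\{j,k\}}$. Denote the covariances of $y$ and $g$ by $\Sigma_y$ and $\Sigma_g$, and drop the subscript $jk$.

Let $h(s)=\langle g,E(y-sg)\rangle$, which is nonincreasing and has $h(0)=\xi$. Minimizing first over the other coefficients shows that $e_j=E(y-rg)$ and

$$h(r)\in\theta\,\partial|r|+\mu r. \tag{6}$$

Thus $r=0$ if $|\xi|\le\theta$. Otherwise $r$ is nonzero and has the sign of $\xi$.

We show that $h$ is nearly linear. Fix $|s|\le1$, and let $u=y-sg$, with covariance $\Sigma=\Sigma_y+s^2\Sigma_g$. In (7)–(9), the error bounds hold in every $L^p$ up to a factor $n^{o(1)}$. Write $g=g'-s\Sigma_g\Sigma^{-1}u$, where $g'$ is independent of $u$ and has covariance $\Sigma_g-s^2\Sigma_g\Sigma^{-1}\Sigma_g$. Since $\|\Sigma_g\Sigma^{-1}\|\le n^{o(1)}$, the quadratic form bound in Lemma 2(a), applied to $g'$, gives

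$$g^\top D(u)g=\operatorname{tr}(\Sigma_gD(u))+O(n^{-1/2}+|s|). \tag{7}$$

Next apply Lemma 2(a) to $H(Z)=\Sigma^{-1/2}\Sigma_gE(\Sigma^{1/2}Z)$. Both $\|H\|$ and $\|\nabla H\|_F$ have $L^p$ norm at most $n^{-1/2+o(1)}$, so

$$\operatorname{tr}(\Sigma_gD(u))=\langle\Sigma_g\Sigma^{-1}u,E(u)\rangle+O(n^{-1/2}). \tag{8}$$

Because $E$ is 1-Lipschitz, the inner product is $\chi+O(|s|)$. Therefore

$$g^\top D(y-sg)g=\chi+O(n^{-1/2}+|s|). \tag{9}$$

By Fubini's theorem, almost surely the left side equals $-h'(s)$ for almost every $s$. Let $R=n^{-1/2+\varepsilon}$ with $\varepsilon$ small. Integrating (9) and using Minkowski's inequality yields

$$\sup_{|s|\le R}|h(s)-\xi+s\chi|\prec R^2. \tag{10}$$

The bound $\chi\prec1$ is immediate. For the lower bound, let $c$ be the coefficient vector that gives $E(y)$. By (3), $\theta\|c\|_1\le\langle y,E(y)\rangle$. Hence

$$\|y\|^2\le\langle y,E(y)\rangle\Big(1+\theta^{-1}\max_{i\ne j,k}|\langle y,y_i\rangle|\Big),$$

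and so $\langle y,E(y)\rangle^{-1}\prec1$. We have $\Sigma_g\succeq\eta\Sigma_y$ for some $\eta\ge n^{-o(1)}$. Use (8) at $s=0$, once as written and once with $\Sigma_y$ in place of $\Sigma_g$. Since $D\succeq0$,

$$\chi\ge\eta\langle y,E(y)\rangle-O_\prec(n^{-1/2}).$$

This proves the claims about $\chi$.

By independence, $\xi\prec n^{-1/2}$. So (10) gives $h(R)<0<h(-R)$ w.o.p., and (6) forces $|r|<R$. Substituting (10) into (6), with $\mu\prec n^{-1/2}$ and $\varepsilon$ arbitrary, proves (4). It also bounds the first two terms of (5), since $\|e_j-e_j^{(k)}\|\le|r|\,\|g\|$.

Finally, $\langle e_j,e_k\rangle=\langle e_j^{(k)},E_{[M]\setminus\{k\}}(y_k)\rangle+O_\prec(n^{-1/2})$. Given the other columns, the inner product on the right is an odd, $\|y_j\|$-Lipschitz function of $y_k$. It has mean zero, and Lemma 2(b) shows that it is $O_\prec(n^{-1/2})$. ∎

Write $P(j,a)=\sum_{k\in\mathcal C_a}p_{jk}$.

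**Lemma 4** *There is $c>0$ such that $\langle y_j-e_j,e_j\rangle\ge c$ w.o.p. Moreover, with $\ell=\ell_j$:*

*(a) If $\ell=0$, then $|e_j|_a=\rho+o(1)$ for all $a$, and $P(j,0)=1-o(1)$.*

*(b) If $\ell\ge1$ and $\rho<\rho_*$, then $|e_j|_a=\rho+o(1)$ for all $a$. Also $P(j,0)=q+o(1)$ and $P(j,\ell)=1-q+o(1)$.*

*(c) If $\ell\ge1$ and $\rho\ge\rho_*$, then $|e_j|_\ell=\rho+o(1)$, and $|e_j|_a=\rho'+o(1)$ for $a\ne\ell$. Here $\rho'\in(0,\rho]$ is continuous in $\rho$, and $\rho'<\rho$ when $\rho>\rho_*$.*

PROOF OF LEMMA 4 Drop the index $j$. We first construct an approximate projection $e^*$ of $y$ onto $\{e:|e|_a\le\rho\text{ for all }a\}$, together with multipliers $w_a\ge0$. Multipliers not listed are zero.

In case (a), take $e^*=\rho y$ and $w_0=1/\rho-1$. In the other cases, take

$$e^*=b(zI+V_\ell)^{-1}y,\qquad w_0=z/b-1,\qquad w_\ell=1/b .$$

In case (b), choose $z=z_*$ and $b=z_*\rho/\rho_*$. In case (c), choose $b=z$, where $z\ge z_*$ solves $z^2I_2(z)=\rho^2$. This solution exists because $z^2I_2(z)$ increases from $0$ to $v$.

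By Lemma 2(a), $y^\top By=\frac1n\operatorname{tr}(BV_\ell)+o(1)$ for deterministic $B$ of bounded norm. For an outlier, Lemma 1 then gives $|e^*|_a=\rho+o(1)$. For an inlier it gives

$$|e^*|_\ell^2=b^2I_2(z)+o(1),\qquad|e^*|_a^2=b^2I_1(z)+o(1)\quad(a\ne\ell).$$

So $e^*$ has the norms claimed for $e$, with $\rho'=z\sqrt{I_1(z)}$. In all cases,

$$y-e^*=\sum_aw_aV_ae^*+o(1),\qquad|e^*|_a\le\rho+o(1), \tag{11}$$

and $|e^*|_a=\rho+o(1)$ whenever $w_a>0$.

The Gram matrix of $V_0e^*,\dots,V_me^*$ has a nonsingular limit. Indeed, by Lemma 1 the vectors $(V_a-I)e^*$, $a\notin\{0,\ell\}$, have positive limiting norms. They are asymptotically orthogonal to each other, to $e^*$ and to $V_\ell e^*$. For $\ell\ge1$, the last two vectors are not asymptotically parallel, because $x\,d\nu(x)$ is not a point mass.

Put $\Lambda_a=\theta\sum_{k\in\mathcal C_a}|r_k|$. By (3),

$$\sum_a\Lambda_a\le\langle y-e,e\rangle\le\|y\|^2/4. \tag{12}$$

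We need two further estimates. The first is

$$|e|_a\le\rho+o(1)\quad\text{for all }a. \tag{13}$$

Suppose $|e|_a\ge(1+2\varepsilon)\rho$. The half-space $\{u:\langle u,e\rangle>(1+\varepsilon)\theta\}$ then has $\mathcal N(0,V_a/n)$-probability at least $n^{1+c}/M$, for some $c=c(\varepsilon)>0$. By Lemma 2(c), w.o.p. every such half-space contains at least $n$ points of $\mathcal C_a\setminus\{j\}$. By (3), each adds at least $\varepsilon\theta^2/\mu$ to $\Lambda_a$. Since $n\theta^2/\mu\to\infty$, this contradicts (12).

The second estimate concerns any vector $u$ that depends only on $y$ and is bounded w.o.p.:

$$\langle u,y-e\rangle\le\sum_a\Lambda_a|u|_a/\rho+o(1). \tag{14}$$

To prove it, expand the left side as $\sum_kr_k\langle u,y_k\rangle$. Call $k\ne j$ exceptional if $|\langle u,y_k\rangle|>(1+\varepsilon)\theta|u|_{\ell_k}/\rho$. Given $y$, these events are independent, and each has probability at most $2(n/M)^{(1+\varepsilon)^2}$. So w.o.p. at most $n^{1-c}$ indices are exceptional, for some $c=c(\varepsilon)>0$. By (5), each contributes $O_\prec(n^{-1})$. The remaining indices contribute at most $(1+\varepsilon)\sum_a\Lambda_a|u|_a/\rho$, which proves (14).

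Now write

$$\|e-e^*\|^2=\langle y-e,e^*-e\rangle+\langle y-e^*,e-e^*\rangle .$$

The first term is at most $o(1)$, by (12) and (14) with $u=e^*$. By (11) and (13), the second is at most

$$\sum_aw_a|e^*|_a(|e|_a-|e^*|_a)+o(1)\le o(1).$$

Hence $e=e^*+o(1)$. This gives the norms, and $\langle y-e,e\rangle=\rho^2\sum_aw_a+o(1)$ gives the lower bound.

It remains to find the $\Lambda_a$. Let $u'=V_{a'}e^*$ and apply (14) to $u=e^*+su'$, for a fixed $s\in[-1,1]$. We have

$$\frac{|u|_a}\rho\le\frac{|u|_a^2+\rho^2}{2\rho^2}\le1+\frac{s\langle u',V_ae^*\rangle}{\rho^2}+Cs^2+o(1).$$

Combining this with (11), (12) and $e=e^*+o(1)$ gives

$$s\Big\langle u',\sum_a(w_a-\Lambda_a/\rho^2)V_ae^*\Big\rangle\le Cs^2+o(1).$$

Taking $s$ small and of either sign shows that the inner product is $o(1)$ for every $a'$. Since the limiting Gram matrix is nonsingular, $\Lambda_a=\rho^2w_a+o(1)$. Thus $P(j,a)=w_a/\sum_{a'}w_{a'}+o(1)$. In case (b), $w_0/(w_0+w_\ell)=q$. ∎

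Lemma 4 says where a row sends its weight. Exact detection or inversion also requires that every member of a class receive nearly the same amount. For a standard normal variable $Z_1$, define

$$\psi(s)=\mathbb E\Big(\frac{s|Z_1|}{\sqrt n}-\theta\Big)_+,\qquad\omega_{ja}(e)=\frac{\theta}{\langle V_aV_{\ell_j}^{-1}y_j,e\rangle\,\langle y_j-e,e\rangle},$$

and let $B_{ja}=\omega_{ja}(e_j)\,\psi(|e_j|_a)$.

**Lemma 5** *We have*

$$B_{ja}=\frac{n^{o(1)}}M\Big(\frac Mn\Big)^{1-\rho^2/|e_j|_a^2}\prec\frac1M. \tag{15}$$

*For all classes $\ell,a$ and every $k\in\mathcal C_a$,*

$$\sum_{j\in\mathcal C_\ell}p_{jk}=\sum_{j\in\mathcal C_\ell}B_{ja}+O_\prec(n^{-1/4}). \tag{16}$$

PROOF OF LEMMA 5 Let $\phi$ be the standard normal density. For $s$ in a compact subset of $(0,\infty)$,

$$\psi'(s)=2n^{-1/2}\phi(\rho t/s),\qquad\psi(s)\asymp t^{-2}\psi'(s).$$

So $\psi(s)=n^{-1/2+o(1)}(n/M)^{\rho^2/s^2}$ and $(\ln\psi)'=O(t^2)$. Lemmas 3 and 4 give $\omega_{ja}(e_j)=n^{-1/2+o(1)}$, which proves (15). By (5), replacing $e_j$ with $e_j^{(k)}$ changes $B_{ja}$ by a factor $1+O_\prec(n^{-1/2})$.

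Fix $k\in\mathcal C_a$ and write $\omega_j=\omega_{ja}(e_j^{(k)})$. All sums below are over $j\in\mathcal C_\ell\setminus\{k\}$. By (3) and (5),

$$\theta\|r_j\|_1=\langle y_j-e_j,e_j\rangle\,(1+O_\prec(n^{-1/2})).$$

With Lemma 3, this gives

$$p_{jk}=\omega_j(|\xi_{jk}|-\theta)_++O_\prec(n^{-3/2})\,\mathbb 1\{|\xi_{jk}|>\theta\}. \tag{17}$$

Fix a small $\varepsilon>0$ and condition on all columns except $y_k$. By Lemmas 3 and 4, w.o.p. these columns satisfy, for all distinct $i,j\ne k$,

$$\|e_j^{(k)}\|\le2,\qquad|e_j^{(k)}|_a^2\le(1+\varepsilon)\rho^2,$$

$$|\langle e_i^{(k)},e_j^{(k)}\rangle|\le n^{-1/2+\varepsilon},\qquad0<\omega_j\le n^{-1/2+\varepsilon}.$$

For coefficients $|c_j|\le1$, it follows that

$$\Big\|\sum_jc_je_j^{(k)}\Big\|\le\big(4\|c\|_1+n^{-1/2+\varepsilon}\|c\|_1^2\big)^{1/2}\le2n^{-1/4+\varepsilon}(n+\|c\|_1). \tag{18}$$

Write $y_k=(V_a/n)^{1/2}Z$. Expectations and gradients below are taken in $Z$.

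We first bound the number of regressions that use $k$. With $\tau=t\sqrt n/\rho$, this number is at most

$$Q=\sum_j\min\{1,e^{\tau(|\xi_{jk}|-\theta)}\}.$$

Since $\tau\theta=t^2$, the Gaussian moment generating function gives

$$\mathbb EQ\le2Me^{-(1-\varepsilon)t^2/2}=2n(M/n)^\varepsilon.$$

By (18), $\|\nabla Q\|\le Ct\,n^{-1/4+\varepsilon}(n+Q)$. So the Lipschitz constant of $\ln(n+Q)$ tends to zero. Lemma 2(b) and Jensen's inequality give, for every fixed $p$ and large $n$,

$$\|n+Q\|_{L^p}\le2(n+\mathbb EQ)\le n^{1+C\varepsilon}.$$

As $\varepsilon$ is arbitrary, the errors in (17) sum to $O_\prec(n^{-1/2})$.

Now consider the main term $\Gamma=\sum_j\omega_j(|\xi_{jk}|-\theta)_+$. At most $Q$ terms contribute to its gradient, so (18) gives

$$\|\nabla\Gamma\|\le Cn^{-1/2}\cdot n^{-1/2+\varepsilon}\cdot n^{-1/4+\varepsilon}(n+Q).$$

By Lemma 2(b), $\|\Gamma-\mathbb E\Gamma\|_{L^p}\le C_pn^{-1/4+C\varepsilon}$. Finally, $\mathbb E\Gamma=\sum_j\omega_j\psi(|e_j^{(k)}|_a)$. By the first paragraph, this differs from $\sum_{j\in\mathcal C_\ell}B_{ja}$ by $O_\prec(n^{-1/2})$. This proves (16). ∎

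We now finish the proof of Theorem 1. Define a stochastic matrix on the classes by

$$F_{\ell a}=\frac1{|\mathcal C_\ell|}\sum_{j\in\mathcal C_\ell}P(j,a).$$

The main term of (16) is the same for all $k\in\mathcal C_a$. Averaging over $k$ therefore shows that both sums in (16) equal $f_\ell F_{\ell a}/f_a+O_\prec(n^{-1/4})$. Let $f=(f_0,\dots,f_m)$. Induction on $s\le T$ gives

$$M(\pi P^s)_k=\frac{(fF^s)_a}{f_a}+O_\prec(n^{-1/4})\qquad(k\in\mathcal C_a). \tag{19}$$

Suppose $\rho>\rho_*$. By Lemma 4(c) and (15), there is $c>0$ such that $F_{\ell a}\le n^{-c}$ w.o.p. for $\ell\ge1$ and $a\ne\ell$. By Lemma 4(a) and (15), $F_{0a}\ge n^{-o(1)}$ for every $a$. So each inlier class gains at least $n^{-o(1)}$ in the first step and loses at most $mn^{-c}$ in each step. For $1\le s\le T$, we obtain

$$(fF^s)_a\ge f_a+n^{-o(1)}\quad(a\ge1),\qquad(fF^s)_0\le f_0-n^{-o(1)}.$$

These margins exceed the error in (19), which proves (i).

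Suppose $\rho<\rho_*$. Lemma 4(a) and (b) give $F_{00}=1-o(1)$ and, for $\ell\ge1$, $F_{\ell0}=q+o(1)$ and $F_{\ell\ell}=1-q+o(1)$. Hence $(fF^s)_\ell=f_\ell(1-q)^s+o(1)$, and the remaining probability lies on $\mathcal C_0$. Averaging (19) over $s$ gives the stated scores. Since $h_T<1$, this proves (ii). ∎

### B. Proof of Corollary 1

Let $G(z)=\int x/(x+z)\,d\nu(x)$, which decreases from $\min(1,1/\kappa)$ to $0$. The Marchenko–Pastur equation [11] can be written as $z=(1-G)(1-\kappa G)/G$. Differentiating it gives

$$I_1=-G'=\frac{G^2}{1-\kappa G^2},\qquad I_2=G-zI_1=\big(1+\kappa(1-2G)\big)I_1 .$$

Thus $I_2>I_1$ exactly when $G<1/2$. For $\kappa\ge2$ this always holds, so $\rho_*=0$. For $\kappa<2$, setting $G=1/2$ gives

$$z_*=1-\frac\kappa2,\qquad I_1(z_*)=\frac1{4-\kappa},\qquad\rho_*=\frac{2-\kappa}{2\sqrt{4-\kappa}} .$$

The last expression decreases in $\kappa$. Solving $\rho=\rho_*$ gives $\kappa_*(\rho)$, and substitution gives $q$. ∎

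**Remark 1** *In the inverted phase the representation matrix still separates the classes correctly. For $\sigma_0=0$, the proof of Lemma 4 shows that $\theta\|r_j\|_1$ tends to $\rho-\rho^2$ for outliers and to $\rho\sqrt{1-\kappa/4}-\rho^2$ for inliers. Thresholding $\|r_j\|_1$, as in [5], is therefore exact. The reversal occurs in the random walk step.*

## IV. THE TUNING RULE USED IN EXPERIMENTS

The experiments in [1], [2] choose $\gamma$ separately for each point. Applied to the projected data, their rule is

$$\gamma_j=\frac{\alpha\lambda}{\max_{i\ne j}|\langle y_j,y_i\rangle|}. \tag{20}$$

This rule does not prevent inversion.

**Theorem 2** *Let Assumption 1 hold, and use (20) with a fixed $\alpha>\sqrt{2\beta/(\beta-1)}$. Then statements (i) and (ii) of Theorem 1 hold with*

$$\rho=\frac1\alpha\sqrt{\frac{v\beta}{\beta-1}} .$$

*In particular, for $\sigma_0=0$ and $\kappa<2$, DrSOD flags exactly the inliers with probability tending to one whenever*

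$$\alpha>\frac2{2-\kappa}\sqrt{\frac{\beta(1+\kappa)(4-\kappa)}{\beta-1}} .$$

### A. Proof of Theorem 2

Define $\rho_j$ from $\gamma_j$ by (2). Let $v_j=1$ for outliers and $v_j=v$ for inliers, and put $\bar\rho_j=\alpha^{-1}\sqrt{v_j\beta/(\beta-1)}$.

*Range of the parameters.* Given $y_j$, the inner products in (20) are independent centered Gaussians. By Lemmas 1 and 2(a), their largest variance is $(v_j+o(1))/n$ w.o.p., and a constant fraction of them have this variance. For any small fixed $\eta>0$, Gaussian tail bounds give the following facts.

1. W.o.p., $\rho_j\ge(1-\eta)\bar\rho_j$, even if any one column is deleted.
2. With probability tending to one, $\rho_j\le(\sqrt2+\eta)\bar\rho_j$ for all $j$. This is a union bound over pairs.
3. With probability tending to one, $\rho_j\le(1+\eta)\bar\rho_j$ for all but $Mn^{-c}$ indices, where $c=c(\eta)>0$. This follows from a union bound over $i$ and Markov's inequality.

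Clip each $\rho_j$ to $[(1-\eta)\bar\rho_j,(\sqrt2+\eta)\bar\rho_j]$. With probability tending to one, this changes nothing. By the condition on $\alpha$, this interval is a compact subset of $(0,\sqrt{v_j})$ for small $\eta$.

*Rows.* The proofs of Lemmas 3 and 4 are uniform over these intervals. For inliers they need only $\rho^2<v$, and the two regressions in (5) may have different parameters. By strong convexity, w.o.p. the solutions are $n^{O(1)}$-Lipschitz in the parameter. A union bound over a polynomially fine grid therefore makes both lemmas hold for all parameter values simultaneously. In particular, they hold for data-dependent values.

*Columns.* Let $J_k$ be the set of $j$ for which the maximum in (20) is attained at $k$. For every small $\varepsilon>0$, fact 1 shows that w.o.p. each $j\in J_k$ satisfies

$$|\langle y_j,y_k\rangle|\ge(1-\varepsilon)\sqrt{2v_j\ln M/n}.$$

Given $y_k$, these events are independent over $j$. Each has probability at most $M^{-1+3\varepsilon}$, because $|y_k|_{\ell_j}^2\le v_j+o(1)$ w.o.p. Hence $|J_k|\prec1$.

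In the proof of Lemma 5 for column $k$, give regression $j$ the clipped parameter computed without $y_k$, and define $\theta$, $\tau$ and $\psi$ for each $j$ accordingly. These parameters are independent of $y_k$, so the bounds on $Q$ and $\Gamma$ apply unchanged. They agree with the actual parameters outside $J_k$. Each index in $J_k$ contributes $O_\prec(1/n)$ to $\Gamma$, to $\mathbb E\Gamma$ and to both sides of (16). Thus (15), (16) and (19) hold with $\rho_j$ in row $j$.

*Conclusion.* By (15), the exceptional rows in fact 3 contribute at most a negative power of $n$ to $F$. For small $\eta$, all other inlier rows have $\rho_j$ on the same side of $\rho_*$ as $\rho$, and bounded away from $\rho_*$. The last two paragraphs of Section III-A now apply. The limiting scores follow by letting $\eta\to0$, since $q$ is continuous in $\rho$. The explicit condition on $\alpha$ follows from $v=1+\kappa$ and the formula for $\rho_*$ in Section III-B. ∎

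### B. Numerical values and scope

The following values come from the formulas with $\sigma_0=0$. We report no simulations.

For $M=n^2$, the values $\alpha=10$ and $\alpha=100$ used in [1] invert the detector below about $n=1.30\,d$ and $n=1.93\,d$, respectively. For $n=d$, $\rho=0.1$, $T=10$ and one third outliers, $M\bar\pi_k$ tends to about $0.29$ for every inlier and $2.42$ for every outlier.

These are limits, and the proofs need $\ln(M/n)$ to be large. The synthetic experiment in [1] reports success with $d=10$, $n=15$, $M=150$ and $\alpha=100$, a ratio $n/d$ at which Theorem 2 gives inversion in the limit. Our results make no prediction at that size. They also do not cover the boundary $\rho=\rho_*$, exactly noiseless inliers, or $T=\infty$.

## V. CONCLUSION

For Gaussian data around nearly orthogonal subspaces, we determined the asymptotic output of DrSOD at every fixed ratio of compressed dimension to subspace dimension, apart from one explicit boundary. The output is either the set of outliers or its complement. At vanishing noise, a tight fit reverses the answer below about twice the subspace dimension. A fit that leaves at least half, but not all, of an outlier's length unexplained is exact at every ratio.
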